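# Floquet Stability and the Persistence of Limit Cycles: Lower Bounds and Extremal Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Hopf normal form, Barrios, Echávez and Álvarez showed that the maximum one-dimensional Vietoris–Rips persistence $\mathcal H$ of the limit cycle is proportional to $|\lambda_\perp|^{1/2}$, where $\lambda_\perp$ is the transverse Floquet exponent. We study how far this relation extends, as a lower bound on $\mathcal H$, to vector fields whose first three derivatives are bounded by one. For attracting cycles of bounded period in $\mathbb R^n$, we prove $\mathcal H\ge c|\lambda_\perp|^{(n-1)/2}$ and show that the exponent is optimal for every $n\ge2$. For planar cycles of any period $T$, we prove $\mathcal H\ge c\max\{|\lambda_\perp|^{1/2}/T^2,\ |\lambda_\perp|/T,\ \lambda_\perp^2\}$. Quadratic systems attain all three regimes up to a constant. For $n\ge3$, no positive bound in terms of $\lambda_\perp$ alone holds for small $|\lambda_\perp|$. The lower bounds pass to perturbed delay reconstructions, with constants that depend on the conditioning of the delay map.

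## 1. Introduction

A stable oscillation can be described by the rate at which it attracts nearby trajectories, or by the prominence of the loop that it traces. The first quantity is the transverse Floquet exponent $\lambda_\perp$. The second can be measured by the length $\mathcal H$ of the longest bar in one-dimensional Vietoris–Rips persistent homology. For topological detection of oscillations, it matters whether a cycle can attract strongly and still have only short bars.

Barrios, Echávez and Álvarez [4] use $\mathcal H$ to detect Hopf bifurcations from time series. Their Theorem 1, which builds on [8], bounds $\mathcal H$ from below by the reach of the reconstructed cycle, up to sampling and noise terms. The reach enters as an assumption and is not estimated from the dynamics. Their Proposition 2 gives a dynamical relation,
$$\mathcal H^2=-\tfrac{\kappa^2}{2}\,\lambda_\perp ,\tag{1}$$
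with a constant $\kappa$ that depends on the reconstruction. It rests on the scaling symmetry of the Hopf normal form, and they claim it for no other system.

Other bounds on persistence start from the shape of the data. Perea and Harer [10] bound the persistence of suitable sliding-window embeddings from below by Fourier coefficients. Exact values are known for circles [1] and for ellipses of small eccentricity [2], and upper bounds by widths appear in [3]. On the dynamical side, Yorke [13] bounds the period by the Lipschitz constant; see [9] for recent developments. In global Hopf theory it is classical that cycles of bounded period can shrink only to an equilibrium with imaginary eigenvalues (see [7]). Proposition 2 below is a quantitative relative of that fact. Rodriguez Hertz [12] bounds the size of invariant manifolds by Lyapunov exponents, which is similar in spirit. We know of no earlier lower bound for the persistence of a general cycle in terms of its Floquet multipliers.

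We prove two such bounds for vector fields whose first three derivatives are bounded by one. For bounded period, the general form of (1) is an inequality involving all the nontrivial multipliers $\alpha_j$:
$$\prod_{j=1}^{n-1}|1-\alpha_j|\le C\,\mathcal H^2 .$$
For attracting cycles it gives $\mathcal H\ge c|\lambda_\perp|^{(n-1)/2}$ (Theorem 1). In the plane we also obtain the dependence on the period, including the bound $\mathcal H\ge\lambda_\perp^2/250$ for every period (Theorem 2).

Three families of examples mark the limits of these results. Case A shows that the exponent $(n-1)/2$ is optimal, so the square root in (1) is not a uniform lower bound above dimension two. Case B shows that the planar bound is optimal, up to a constant, jointly in the attraction rate and the period. Both families lie on branches born in supercritical Hopf bifurcations. Case C shows that, for $n\ge3$ and unrestricted period, the persistence can tend to zero while the attraction rate stays bounded away from zero.

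## 2. Mathematical Background

### 2.1. Periodic orbits and Floquet multipliers

Let $\gamma$ be a nonconstant periodic solution of $\dot x=f(x)$ in $\mathbb R^n$, with minimal period $T$. We write $\Gamma$ for its image, $d=\operatorname{diam}\Gamma$, and $\omega=2\pi/T$.

The monodromy matrix of $\dot\xi=Df(\gamma(t))\xi$ has eigenvalues $1,\alpha_1,\dots,\alpha_{n-1}$. Set
$$\lambda_\perp=\frac1T\max_j\log|\alpha_j|,\qquad \Delta=\prod_{j=1}^{n-1}|1-\alpha_j| .$$
We call the cycle *attracting* if $\lambda_\perp<0$. In the plane, Liouville's formula says that $\lambda_\perp$ is the time average of $\operatorname{div}f$ along $\gamma$ [11].

If $f$ is $L$-Lipschitz on $\Gamma$, then
$$\max_\Gamma|f|\le Ld,\qquad LT\ge2\pi .\tag{2}$$
The first inequality holds because $f(\gamma(t))$ has mean zero. The second is Yorke's inequality [13]. It follows from Wirtinger's inequality applied to $\dot\gamma$, since $|\ddot\gamma|\le L|\dot\gamma|$ almost everywhere.

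### 2.2. Persistent homology

For a compact Euclidean set $Y$, the simplices of $\mathrm{VR}(Y,r)$ are the finite subsets of diameter at most $r$. Homology has coefficients in $\mathbb F_2$ unless stated otherwise. Define
$$\mathcal H(Y)=\sup\{r'-r:\ 0<r\le r',\ H_1(\mathrm{VR}(Y,r))\to H_1(\mathrm{VR}(Y,r'))\text{ is nonzero}\},$$
with $\sup\emptyset=0$. For finite $Y$, this is the functional of [4]. Clearly $\mathcal H(Y)\le\operatorname{diam}Y$.

If $d_H(Y,Y')\le q$, nearest-point maps give a $2q$-interleaving of the two persistence modules [5]. Hence
$$|\mathcal H(Y)-\mathcal H(Y')|\le4\,d_H(Y,Y').\tag{3}$$

A compact convex set $Z$ has $\mathcal H(Z)=0$. Indeed, for $r<r'$, contractions toward a point of $Z$ with sufficiently close ratios are contiguous maps $\mathrm{VR}(Z,r)\to\mathrm{VR}(Z,r')$, so the inclusion is null-homotopic. Therefore
$$\mathcal H(Y)\le4\,d_H(Y,Z)\quad\text{for every compact convex }Z.\tag{4}$$

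We also need a standard winding-number estimate, whose constant is that of the circle [1].

**Lemma 1.** *If a planar Jordan curve $\Gamma$ encloses an open disc of radius $\rho$, then $\mathcal H(\Gamma)\ge\sqrt3\,\rho$.*

*Proof.* Let $o$ be the center of the disc. If $o$ lies in the convex hull of some points of $\Gamma$, it lies in the hull of at most three of them. Two of these subtend an angle at least $2\pi/3$ at $o$, so their distance is at least $\sqrt3\rho$. Thus, for $r<\sqrt3\rho$, the map $\mathrm{VR}(\Gamma,r)\to\mathbb R^2$ that is linear on simplices avoids $o$. Every sufficiently fine inscribed polygon winds once around $o$, and is therefore nonzero in $H_1(\mathrm{VR}(\Gamma,r))$. ∎

## 3. Floquet–Persistence Inequalities

### 3.1. Setup

A comparison between a rate and a length requires a choice of units. We use the following one.

**(N) (Normalization).** The field $f$ is $C^3$ near $K=\operatorname{conv}\Gamma$, and $\|D^jf\|\le1$ on $K$ for $j=1,2,3$, in the multilinear operator norm.

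Any cycle of a $C^3$ field on $\mathbb R^n$ satisfies (N) after $f$ is divided by a constant. This changes neither $\Gamma$ nor the multipliers. Under (N), we have $\omega\le1$ by (2), and $|\lambda_\perp|\le1$ by Gronwall's inequality.

**Definition 1 (Least persistence).** For $\lambda>0$ and $T_0\le\infty$, let $h_n(\lambda,T_0)$ be the infimum of $\mathcal H(\Gamma)$ over all fields and cycles in $\mathbb R^n$ that satisfy (N), $T\le T_0$ and $\lambda_\perp\le-\lambda$.

### 3.2. Cycles in arbitrary dimension

We first compare the persistence with the diameter, and then the diameter with the multipliers. The first comparison cannot rely on the fundamental class alone. Just after a period doubling, for example, the cycle nearly covers another curve twice, and its class modulo 2 dies almost at once.

**Proposition 1 (Persistence and diameter).** *If $f$ is $L$-Lipschitz on a periodic orbit $\Gamma$ in a Euclidean space of any dimension, then*
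$$\mathcal H(\Gamma)\ge\frac{d}{36\,(LT)^3}.$$

*Proof.* Put $\Lambda=LT\ge2\pi$ and $r=d/(36\Lambda^2)$. Choose a unit vector $e$ such that the range of $u(t)=\langle\gamma(t),e\rangle$ has length $d$. By (2), $|\dot u|\le Ld$ and $\dot u$ is $L^2d$-Lipschitz.

*Step 1: choice of a level.* Call a time $t$ *slow* if $|\dot u(t)|\le Lr/2$. Call a level $c$ in the range of $u$ *good* if $|c-u(t)|>r$ for every slow $t$.

Divide $[0,T]$ into $N=\lceil4\Lambda^2\rceil$ equal intervals. On an interval containing a slow time $t_0$,
$$|u(t)-u(t_0)|\le\frac{\Lambda r}{2N}+\frac{\Lambda^2d}{2N^2}.$$
The levels that are not good therefore have measure at most
$$(2N+\Lambda)r+\frac{\Lambda^2d}{N}\le9\Lambda^2r+\frac d4=\frac d2 .$$
The number of times that $u$ takes the value $c$ in one period integrates over $c$ to $\int_0^T|\dot u|\le\Lambda d$. Some good level $c$ is thus attained at most $2\Lambda$ times. All these crossings are transversal, so the number $p$ of upward crossings satisfies $1\le p\le\Lambda$.

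*Step 2: an integer cocycle.* Let $I(x)=1$ if $\langle x,e\rangle>c$, and $I(x)=0$ otherwise. On oriented edges of $\mathrm{VR}(\Gamma,r)$, define
$$\varphi(x,y)=\begin{cases}I(y)-I(x),&\text{if }\langle f(x),e\rangle>0\text{ and }\langle f(y),e\rangle>0,\\0,&\text{otherwise.}\end{cases}$$
If $I$ is constant on a simplex, then $\varphi$ vanishes there. Otherwise every vertex has height within $r$ of $c$, so $|\langle f,e\rangle|>Lr/2$ at every vertex. These values of $\langle f,e\rangle$ differ by at most $Lr$, so they have the same sign. On such a simplex, $\varphi$ is either zero or the coboundary of $I$. Hence $\varphi$ is a cocycle. Its value on a sufficiently fine inscribed polygon is $p$.

*Step 3: reduction modulo 2.* Let $j=\lfloor\log_2\Lambda\rfloor+1$, so that $j\le\Lambda<2^j$. Suppose that $\mathcal H(\Gamma)<h<r/j$ for some $h$. Then raising the scale by $h$ induces the zero map on $H_1(\cdot\,;\mathbb F_2)=H_1(\cdot\,;\mathbb Z)/2$. It therefore sends every integer class to twice an integer class.

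Apply this $j$ times to a fine inscribed polygon at scale $r-jh>0$. Its class at scale $r$ is divisible by $2^j$. Evaluating $\varphi$ gives $2^j\mid p$, which contradicts $1\le p\le\Lambda$. Thus $\mathcal H(\Gamma)\ge r/j\ge r/\Lambda$. ∎

**Proposition 2 (Multipliers and diameter).** *If* (N) *holds and $T\le T_0<\infty$, then $\Delta\le Cd^2$, where $C$ depends only on $n$ and $T_0$.*

*Proof.* All constants below depend only on $n$ and $T_0$. Let $A$ be the time average of $Df(\gamma(t))$, and put $B(t)=Df(\gamma(t))-A$. Then $\|A\|\le1$, $B$ has mean zero, and $\|B(t)\|\le\min\{2,d\}$.

*Step 1: averaging.* For a continuous $T$-periodic matrix function $E$, let $M_E$ be the monodromy matrix of $\dot\xi=(A+E(t))\xi$. Let $G(E)$ be the derivative of $\det(zI-M_E)$ at $z=1$. Thus $|G(B)|=\Delta$.

Iterating the variation-of-constants formula gives
$$G(E)=G(0)+G_1(E)+O(\|E\|_\infty^2)\qquad(\|E\|_\infty\le2),$$
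with $G_1$ linear and continuous. A time shift of $E$ conjugates $M_E$, so $G$ and $G_1$ are shift invariant. The average of all shifts of $B$ is zero, whence $G_1(B)=0$. Consequently,
$$\Delta\le|G(0)|+Cd^2.\tag{5}$$

*Step 2: two near-resonances.* For $j\in\mathbb Z\setminus\{0\}$, let $\delta_j$ be the minimum of $1$ and the least singular value of $ij\omega-A$. Then $\delta_{-j}=\delta_j$, and $\delta_j=1$ when $|j|\omega\ge2$. Choose $k\ge1$ minimizing $\delta_k$, and then $l\ge1$ minimizing $\delta_l$ subject to $l\ne k$. We claim that
$$\delta_k\delta_l\le Cd^2.\tag{6}$$

Let $v=\dot\gamma$. We write $\|\cdot\|_2$ for the root mean square over a period, and use subscripts for Fourier coefficients. We have $v_0=0$ and $\|v\|_2\le d$. Since $\dot v=(A+B)v$,
$$(ij\omega-A)v_j=(Bv)_j .$$
Let $w$ be $v$ with the modes $\pm k$ removed. Parseval's identity gives
$$\delta_l\|w\|_2\le d\,\|v\|_2 .\tag{7}$$
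If $\|w\|_2\ge\|v\|_2/2$, then $\delta_k\le\delta_l\le2d$, and (6) follows.

Otherwise $|v_k|\ge\|v\|_2/2$. Because $B_0=0$, we have $(Bv)_k=B_{2k}v_{-k}+(Bw)_k$. Therefore
$$\delta_k\le\|B_{2k}\|+2d\,\frac{\|w\|_2}{\|v\|_2}.$$
Taylor expansion of $Df$ at $\gamma(0)$ gives $B_{2k}=D^2f(\gamma(0))\gamma_{2k}+O(d^2)$. Moreover,
$$|\gamma_{2k}|=\frac{|v_{2k}|}{2k\omega}\le C\|w\|_2\le Cd\,\frac{\|w\|_2}{\|v\|_2}.$$
Thus $\delta_k\le Cd^2+Cd\,\|w\|_2/\|v\|_2$. Multiplying by $\delta_l\le1$ and using (7) proves (6).

*Step 3: eigenvalues.* Let $\nu_1,\dots,\nu_n$ be the eigenvalues of $A$. Then
$$G(0)=\sum_{q=1}^n\ \prod_{p\ne q}(1-e^{T\nu_p}),\tag{8}$$
and every factor is bounded. The sets $S_j=\{p:|\nu_p-ij\omega|<\omega/2\}$ are pairwise disjoint. We claim that
$$\prod_{p\in S_j}|1-e^{T\nu_p}|\le C\delta_j\qquad(j\ne0).\tag{9}$$
This is clear if $\delta_j=1$. If $\delta_j<1$, then $\|ij\omega-A\|\le3$, and hence
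$$\prod_{p=1}^n|ij\omega-\nu_p|=|\det(ij\omega-A)|\le3^{n-1}\delta_j .$$
The factors with $p\notin S_j$ are at least $\pi/T_0$. Also $|1-e^{T\nu_p}|\le Te^T|ij\omega-\nu_p|$. This proves (9).

Each index $q$ lies outside $S_k\cup S_l$ or outside $S_{-k}\cup S_{-l}$. By (9), each term of (8) therefore has modulus at most $C\delta_k\delta_l$. Now apply (5) and (6). ∎

**Theorem 1 (Floquet–persistence inequality).** *Let $n\ge2$, and suppose that* (N) *holds and $T\le T_0<\infty$. Then*
$$\prod_{j=1}^{n-1}|1-\alpha_j|\le C\,\mathcal H(\Gamma)^2 .$$
*If the cycle is attracting, then*
$$\mathcal H(\Gamma)\ge c\,|\lambda_\perp|^{(n-1)/2}.$$
*The constants $C,c>0$ depend only on $n$ and $T_0$.*

*Proof.* The first inequality combines Propositions 1 and 2. For an attracting cycle, every multiplier satisfies $|1-\alpha_j|\ge1-e^{-|\lambda_\perp|T}\ge|\lambda_\perp|/2$. This gives the second. ∎

**Remark 1 (The square-root law).** Near a fixed nondegenerate Hopf point, whether supercritical or subcritical, only one nontrivial multiplier $\alpha_1$ approaches $1$. Theorem 1 then gives $\mathcal H\ge c|1-\alpha_1|^{1/2}$, in agreement with (1). The exponent deteriorates only when several multipliers are close to $1$.

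### 3.3. Planar cycles of arbitrary period

Let $n=2$. Denote by $D$ the open region enclosed by $\Gamma$, by $\rho$ its inradius, and put $\sigma=\operatorname{div}f$. A *chord* is a segment with endpoints on $\Gamma$ and interior in $D$. Part (i) of the next lemma is the familiar observation on transversals from Poincaré–Bendixson theory.

**Lemma 2.**

(i) *The component of $f$ normal to a chord vanishes at some point of the chord.*

(ii) *Let $p\in\Gamma$ and $L>0$. If $|f(q)-f(p)|\le L|q-p|$ for all $q\in\Gamma$ with $|q-p|\le3\rho$, then $|f(p)|\le2L\rho$.*

*Proof.* (i) There is a fixed quarter turn $J$ such that $Jf$ points into $D$ along all of $\Gamma$. For a chord $[p,q]$,
$$\langle Jf(p),q-p\rangle\ge0\ge\langle Jf(q),q-p\rangle .$$
The claim follows by continuity.

(ii) Suppose not, and choose $\ell$ with $2\rho<\ell<\min\{3\rho,|f(p)|/L\}$. Consider a ray that enters $D$ from $p$ at an angle $\vartheta\in(0,\pi)$ with $f(p)$, and let $q$ be its first return to $\Gamma$. If $|q-p|\le3\rho$, the signs in (i) give $|f(p)|\sin\vartheta\le L|q-p|$. In every case, therefore, $|q-p|\ge\ell\sin\vartheta$. So $D$ contains the open disc of diameter $\ell>2\rho$ tangent to $\Gamma$ at $p$, a contradiction. ∎

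**Theorem 2 (Planar inequality).** *Every planar periodic orbit satisfying* (N) *obeys*
$$\mathcal H(\Gamma)\ \ge\ \sqrt3\,\rho\ \ge\ \max\left\{\frac{|\lambda_\perp|^{1/2}}{T^2},\ \frac{|\lambda_\perp|}{2T},\ \frac{\lambda_\perp^2}{250}\right\}.\tag{10}$$

*Proof.* The first inequality is Lemma 1. On $K$ we have $|\sigma|,|\nabla\sigma|,\|D^2\sigma\|\le2$. By Lemma 2(ii), the speed along $\Gamma$ is at most $2\rho$, so $d\le\rho T$.

*The middle term.* As in Bendixson's criterion, $\int_D\sigma=0$. Hence $\sigma(x_0)=0$ for some $x_0\in D$, and $|\sigma|\le2d$ on $K$. Thus
$$|\lambda_\perp|\le2d\le2\rho T.$$

*The first term.* Let $A=Df(x_0)$. Since $A$ is traceless, $A^2=-(\det A)I$.

Suppose first that $|\det A|\le\omega^2/2$. For $j\ne0$,
$$\|(ij\omega-A)^{-1}\|=\frac{\|ij\omega+A\|}{|\det A-j^2\omega^2|}\le\frac4{\omega^2}.$$
The velocity $v=\dot\gamma$ has mean zero and satisfies $|\dot v-Av|\le d|v|$. Parseval's identity gives $\|v\|_2\le4d\omega^{-2}\|v\|_2$. Hence $d\ge\omega^2/4$, and $|\lambda_\perp|\le2d\le8d^2/\omega^2$.

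Suppose now that $|\det A|>\omega^2/2$, so that $\|A^{-1}\|\le2/\omega^2$. Let $c_1$ be the time average of $\gamma$, and $c_2$ the centroid of $D$. The time average of $f$ is zero. Since $f$ is tangent to $\Gamma$, the divergence theorem gives
$$\int_Df=-\int_D(x-x_0)\,\sigma ,$$
so the area average of $f$ has norm at most $2d^2$. On $K$, the field differs from its affine approximation at $x_0$ by at most $d^2/2$. Comparing the two averages gives $|A(c_1-c_2)|\le3d^2$, and thus $|c_1-c_2|\le6d^2/\omega^2$.

The two averages of $\sigma$ are $\lambda_\perp$ and $0$. The same comparison, applied to $\sigma$, gives
$$|\lambda_\perp|\le2|c_1-c_2|+2d^2\le14d^2/\omega^2 .$$
In both cases, $|\lambda_\perp|\le14\rho^2T^4/(4\pi^2)\le\rho^2T^4$.

*The last term.* We show that a thin region cannot carry away the flux produced by a large divergence. Assume $\lambda_\perp\ne0$. After reversing time if necessary, there is $p\in\Gamma$ with $s:=\sigma(p)\ge|\lambda_\perp|$. It suffices to prove $\rho\ge s^2/384$. Since $s\le2$, we may assume $\rho<s/192$.

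Put $L=\|Df(p)\|\ge s/2$. By the singular value decomposition, there are a unit vector $e$ and orthonormal coordinates $(x_1,x_2)$ centered at $p$ such that $g=\langle f,e\rangle$ has $\nabla g(0)=(0,L)$. On the convex set $K\cap\{|x|\le s/4\}$,
$$\sigma\ge s/2,\qquad\|Df\|\le3L/2,\qquad\partial_2g\ge L/2.\tag{11}$$

Let $R=s/8$ and $Q=[-R,R]^2$. Since $\sqrt2R+3\rho<s/4$, Lemma 2(ii) gives $|f|\le3L\rho$ on $\Gamma\cap Q$. For $x\in\Gamma\cap Q$, Taylor's formula gives $|g(x)-g(0)-Lx_2|\le R^2$. Hence
$$|x_2|\le6\rho+R^2/L<R/2 .$$
The two rectangles forming $Q\cap\{|x_2|\ge R/2\}$ therefore miss $\Gamma$. Each contains a disc of radius $R/4>\rho$, so both lie outside $D$.

It follows that each slice $D\cap Q\cap\{x_1=t\}$ is a union of open chords with endpoints in $\Gamma\cap Q$. The values of $g$ at any two of these endpoints differ by at most $6L\rho$. By (11), the total length $W(t)$ of the slice satisfies
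$$W(t)\le12\rho.\tag{12}$$

Let $F(t)$ be the integral of $f_1$ over the slice. The function $f_1$ is $1$-Lipschitz, and it has a zero on each chord by Lemma 2(i). Thus $|F|\le W^2/2$.

By Sard's theorem, almost every vertical line is transversal to $\Gamma$. Apply the divergence theorem to the part of $D\cap Q$ between two such lines. There is no flux through $\Gamma$, and $D$ does not meet the horizontal sides of $Q$. So $F$ agrees almost everywhere with an absolutely continuous function, again denoted $F$, whose derivative is the integral of $\sigma$ over the slice. In particular,
$$F'\ge\frac s2W\ge\frac s2\sqrt{2|F|}\quad\text{almost everywhere.}\tag{13}$$

Since $0\in\partial D$, the nondecreasing function $F$ is not constant on any neighborhood of $0$. Hence $F>0$ on $(0,R]$, or $F<0$ on $[-R,0)$. On that interval, integration of (13) gives $\sqrt{2|F(t)|}\ge s|t|/2$. With (12), this yields $12\rho\ge sR/2=s^2/16$. Therefore $\rho\ge s^2/192$. ∎

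### 3.4. Reconstructed data

Let $\Phi$ be a $C^1$ delay-coordinate map, and write $\dot\Phi=D\Phi\cdot f$. A delay map can collapse a cycle, so a conditioning hypothesis is needed.

**(E) (Conditioning).** There are $a,b>0$ such that, for all $x,y\in\Gamma$,
$$|\Phi(x)-\Phi(y)|\ge a|x-y|,\qquad|\dot\Phi(x)-\dot\Phi(y)|\le b|x-y| .$$

Such constants exist whenever $\Phi$ is $C^2$ and embeds $\Gamma$.

**Corollary 1 (Detection from stability).** *Assume* (N) *and* (E)*, and let $X$ be a point cloud with $d_H(X,\Phi(\Gamma))\le q$. If $T\le T_0<\infty$, then*
$$\mathcal H(X)\ge c(n,T_0)\,\frac{a^4}{b^3}\,\Delta^{1/2}-4q .$$
*If $n=2$, then for any period,*
$$\mathcal H(X)\ge a\max\left\{\frac{|\lambda_\perp|^{1/2}}{T^2},\ \frac{|\lambda_\perp|}{2T},\ \frac{\lambda_\perp^2}{250}\right\}-4q .$$

*Proof.* The curve $\Phi(\Gamma)$ has diameter at least $ad$. It is a $T$-periodic orbit of the field $\dot\Phi\circ\Phi^{-1}$, which is $(b/a)$-Lipschitz on it. The first bound follows from Propositions 1 and 2 and from (3).

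For the second, $\Phi^{-1}$ induces a simplicial map $\mathrm{VR}(\Phi(\Gamma),ar)\to\mathrm{VR}(\Gamma,r)$. The images under $\Phi$ of the fine polygons in Lemma 1 therefore remain nonzero below the scale $\sqrt3a\rho$. Apply (10) and (3). ∎

In the notation of [4], one may take $q=\delta_\mu+q_\mu$.

## 4. Examples and Sharpness

### Case A: Hopf normal form with lagged saturation

Let $k=n-2$ and $0<\nu\le1$. On $\mathbb C\times\mathbb R^k$, consider
$$\dot z=(i+w_1)z,\qquad\dot w_j=-\nu w_j+w_{j+1}\quad(1\le j\le k),\qquad w_{k+1}:=\mu-|z|^2.\tag{14}$$
For $k=0$, this is the Hopf normal form. For $k\ge1$, its growth rate passes through $k$ linear filters.

The equilibrium with $z=0$ has eigenvalues $\mu\nu^{-k}\pm i$, together with $k$ copies of $-\nu$. At $\mu=0$, a supercritical Hopf bifurcation creates the cycle $\{|z|=\sqrt\mu,\ w_1=\dots=w_k=0\}$, of period $2\pi$.

**Theorem 3 (Optimal exponent in each dimension).** *For every $n\ge2$ there is $\lambda_n>0$ such that, for $12\pi\le T_0<\infty$ and $0<\lambda\le\lambda_n$,*
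$$c(n,T_0)\,\lambda^{(n-1)/2}\le h_n(\lambda,T_0)\le C(n)\,\lambda^{(n-1)/2}.$$

*Proof.* The lower bound is Theorem 1. For the upper bound, note that the equations for $(|z|,w_1,\dots,w_k)$ do not involve $\arg z$. Their linearization at the cycle has characteristic equation
$$s(s+\nu)^k+2\mu=0,$$
and the nontrivial multipliers are the numbers $e^{2\pi s}$. Setting $2\mu=\theta\nu^{k+1}$ and $s=\nu\zeta$ gives $\zeta(\zeta+1)^k+\theta=0$.

As $\theta\downarrow0$, one root is $-\theta+O(\theta^2)$ and the others tend to $-1$. Fix $\theta=\theta_n\in(0,1]$ so small that the largest real part of a root is a negative number $-\beta_n$.

The first three derivatives of (14) have norm at most $6$ on the disc spanned by the cycle. After division of the field by $6$, (N) holds, $T=12\pi$, and $\lambda_\perp=-\beta_n\nu/6$. For $\lambda\le\beta_n/6$, take $\nu=6\lambda/\beta_n$. Then
$$\mathcal H(\Gamma)\le2\sqrt\mu\le C(n)\,\lambda^{(n-1)/2}.\qquad∎$$

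The observable $\operatorname{Re}z$, with two delay coordinates a quarter period apart, reconstructs this cycle isometrically. The small persistence is therefore present even under an ideal embedding.

### Case B: Quadratic planar oscillators

We use the Bogdanov–Takens family [6] in the form
$$X'=Y,\qquad Y'=-X+X^2+\varepsilon(\mu-X)Y.\tag{15}$$
Its Hopf bifurcation at $\mu=0$ is classical. We need estimates that are uniform in $\varepsilon$.

**Lemma 3.** *There is $r_0\in(0,1/2]$ with the following property. For $0<r\le r_0$ and $0<\varepsilon\le1$, there is $\mu\in(0,1]$ such that* (15) *has a cycle through $(r,0)$ with $|X|,|Y|\le2r$, period at most $7$, and Floquet exponent at most $-\varepsilon r^2/5$.*

*Proof.* With $X=r\xi$ and $Y=r\eta$, the system becomes
$$\xi'=\eta,\qquad\eta'=-\xi+r\xi^2+\varepsilon(\mu-r\xi)\eta .$$
For $(r,\mu)$ near $(0,0)$, the solution from $(1,0)$ returns to the positive $\xi$-axis at a time $T$ near $2\pi$, which depends analytically on $(r,\mu,\varepsilon)$. All error terms below are uniform for $\varepsilon\in[0,1]$.

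The energy $(\xi^2+\eta^2)/2-r\xi^3/3$ is strictly increasing along the $\xi$-axis near $1$. Its time derivative is $\varepsilon(\mu-r\xi)\eta^2$. The orbit therefore closes if
$$\int_0^T(\mu-r\xi)\eta^2\,dt=0.\tag{16}$$
The left side equals $\pi\mu+O(r^2+\mu^2)$. The implicit function theorem gives a solution $\mu=O(r^2)$. The resulting cycle satisfies
$$X=r\cos t+O(r^2),\qquad Y=-r\sin t+O(r^2),\qquad T=2\pi+O(r).$$

Write $\langle\cdot\rangle$ for its time average. From $\langle Y'\rangle=0$ and $\langle Y^2Y'\rangle=0$, we obtain
$$\langle X\rangle=\langle X^2\rangle=\frac{r^2}2+O(r^3),$$
$$\langle XY^2\rangle=\langle X^2Y^2\rangle+\varepsilon\langle(\mu-X)Y^3\rangle=\frac{r^4}8+O(r^5).$$
By (16), $\mu=\langle XY^2\rangle/\langle Y^2\rangle=r^2/4+O(r^3)$. The Floquet exponent is
$$\varepsilon(\mu-\langle X\rangle)=-\varepsilon\left(\frac{r^2}4+O(r^3)\right).$$
All the claims follow for small $r_0$. ∎

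For each $\varepsilon$, these cycles form the attracting branch born at $\mu=0$.

**Theorem 4 (Least persistence in the plane).** *There are absolute constants $c,C,\lambda_*>0$ such that, for $42\le T_0<\infty$ and $0<\lambda\le\lambda_*$,*
$$c\le\frac{h_2(\lambda,T_0)}{\max\{\lambda^{1/2}/T_0^2,\ \lambda/T_0,\ \lambda^2\}}\le C .$$
*The upper bound is attained by quadratic vector fields.*

*Proof.* The lower bound is Theorem 2. For the upper bound, take $0<\Omega\le\varepsilon\le1$ and rescale a cycle from Lemma 3 by
$$x(t)=\varepsilon\Omega\,X(\Omega t),\qquad y(t)=\varepsilon\Omega^2\,Y(\Omega t).$$
It solves
$$\dot x=y,\qquad\dot y=-\Omega^2x+\frac\Omega\varepsilon x^2+\varepsilon\Omega\mu\,y-xy.\tag{17}$$
All coefficients have modulus at most $1$, and the cycle lies in $[-1,1]^2$. Dividing the field by $6$ therefore gives (N). The cycle is within Hausdorff distance $2\varepsilon\Omega^2r$ of a segment of the $x$-axis. Using (4), we obtain
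$$T\le\frac{42}\Omega,\qquad\lambda_\perp\le-\frac{\varepsilon\Omega r^2}{30},\qquad\mathcal H(\Gamma)\le8\varepsilon\Omega^2r .$$

Put $\lambda_*=r_0^2/30$, $\beta=\lambda/\lambda_*\le1$, and $\Omega_0=42/T_0\le1$. Choose the parameters as follows.

| Range | $\Omega$ | $\varepsilon$ | $r/r_0$ | $\varepsilon\Omega^2r/r_0$ |
|---|---|---|---|---|
| $\beta\le\Omega_0^2$ | $\Omega_0$ | $\Omega_0$ | $\sqrt\beta/\Omega_0$ | $\sqrt\beta\,\Omega_0^2$ |
| $\Omega_0^2\le\beta\le\Omega_0$ | $\Omega_0$ | $\beta/\Omega_0$ | $1$ | $\beta\,\Omega_0$ |
| $\Omega_0\le\beta\le1$ | $\beta$ | $1$ | $1$ | $\beta^2$ |

In each row, $\Omega_0\le\Omega\le\varepsilon\le1$, $r\le r_0$, and $\varepsilon\Omega r^2/30=\lambda$. So $T\le T_0$ and $\lambda_\perp\le-\lambda$. The last column gives the three required bounds. ∎

**Remark 2 (Comparison with the reach).** At the point $(\varepsilon\Omega r,0)$, the cycle of (17) has radius of curvature $|\dot y|\le\varepsilon\Omega^3r$. Its reach is no larger. For the parameters in the table, Theorem 2 certifies the true order $\varepsilon\Omega^2r$ of the persistence. Any bound proportional to the reach, such as that of [4], thus falls short on these curves by a factor of order at least $1/\Omega$, which is the order of the period.

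**Remark 3 (Delay coordinates).** We have $|x(t-j\tau)-x(t)|\le j\tau\max|\dot x|$. For fixed delay $\tau$ and embedding dimension $m$, the reconstruction from $x$ therefore lies within $C(m,\tau)\,\varepsilon\Omega^2r$ of a diagonal segment. By (4), the upper bounds of Theorem 4 also hold for the reconstructed cycles, with a constant depending on $m$ and $\tau$.

### Case C: Attracting cycles that nearly fill a ball

In the plane, Theorems 2 and 4 show that $h_2(\lambda,\infty)$ has order $\lambda^2$ for small $\lambda$. We now show that it vanishes in higher dimension. The construction uses the classical Andronov–Leontovich–Shilnikov mechanism, in which a stable cycle is born from a homoclinic loop [6].

**Theorem 5 (No period-free bound for $n\ge3$).** *For every $n\ge3$ there is $\lambda_n'>0$ such that $h_n(\lambda,\infty)=0$ for $0<\lambda\le\lambda_n'$.*

*Proof.* Let $A=\operatorname{diag}(1,-2,\dots,-2)$, and let $\mathbb B$ be the closed unit ball. Fix a smooth function $\chi\ge0$ that equals $1$ for $|x|\le1/4$ and vanishes for $|x|\ge1/2$. Let $0<\eta<1/2$.

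*Step 1: a dense homoclinic loop.* Choose a finite $\eta$-dense subset of $\mathbb B$ consisting of interior points with $x_1x_2\ne0$. For each of these points, $|e^{tA}x|^2$ is strictly convex in $t$ and tends to infinity in both directions. Its orbit under $\dot x=Ax$ therefore meets $\mathbb B$ in one compact arc, transversal to the boundary. Discard repeated arcs.

Since $n\ge3$, these arcs can be joined in succession by disjoint smooth arcs in the shell $1<|x|<1+\eta$. We obtain a simple loop $\Sigma$, smooth away from $0$. It leaves $0$ along the positive $x_1$-axis, follows each chosen arc in the direction of the flow, and returns along the positive $x_2$-axis. By construction, $d_H(\Sigma,\mathbb B)\le\eta$.

A partition of unity gives a smooth field $g$ that equals $Ax$ on $\mathbb B$ and is nonzero and positively tangent along $\Sigma\setminus\{0\}$. Put
$$F=(\chi+\delta)g=\chi(x)Ax+\delta g .$$
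Choose $\delta>0$ so small that the first three derivatives of $\delta g$ have norm at most $1$ on $2\mathbb B$. Then $\Sigma$ is a homoclinic loop of $F$. The first three derivatives of $F$ on $2\mathbb B$ are bounded by a constant $C_n$ that does not depend on $\eta$.

*Step 2: closing the loop.* For small $c\ge0$, let
$$P_c=(c,\tfrac18,0,\dots,0),\qquad Q_c=(\tfrac18,8c^2,0,\dots,0).$$
For $c>0$, the orbit of $P_c$ reaches $Q_c$ inside the region where $F=(1+\delta)Ax$. It takes a time $\tau_c$ that tends to infinity as $c\to0$. The orbit of $Q_0$ follows $\Sigma$ to $P_0$ in a finite time $T'$.

In the shell, take a flow box with coordinates $(u,w)\in[0,1]\times U$ in which $F=\partial_u$, and which meets $\Sigma$ only in $\{w=0\}$. The forward orbit of $Q_c$ reaches the box at $(0,w_c)$. The backward orbit of $P_c$ reaches it at $(1,w_c')$. Both $w_c$ and $w_c'$ tend to $0$.

Add to $F$ the field $\psi_1(u)\psi_2(w)(w_c'-w_c)\cdot\partial_w$, where $\psi_1,\psi_2$ are fixed bump functions with $\int\psi_1=1$ and $\psi_2=1$ near $0$. This joins the two orbits. The resulting fields $F_c$ tend to $F$ in $C^3$. They have cycles $\Gamma_c$, of period $\tau_c+T'+o(1)$, that converge to $\Sigma$ in Hausdorff distance.

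*Step 3: the multipliers.* The monodromy matrix at $P_c$ is $M=M'e^{(1+\delta)\tau_cA}$, where $M'$ stays bounded as $c\to0$. Each nontrivial multiplier $\alpha_j=1\cdot\alpha_j$ is an eigenvalue of the exterior square $\wedge^2M$. Since $\|\wedge^2e^{tA}\|=e^{-t}$ for $t\ge0$, we get $|\alpha_j|\le\|M'\|^2e^{-\tau_c}$.

For small $c$, it follows that $\lambda_\perp\le-1/2$ and $d_H(\Gamma_c,\mathbb B)\le2\eta$. The field $F_c/(C_n+1)$ then satisfies (N) and has $\lambda_\perp\le-\lambda_n'$, where $\lambda_n'=1/(2C_n+2)$. By (4), $\mathcal H(\Gamma_c)\le8\eta$. Since $\eta$ is arbitrary, the theorem follows. ∎

## 5. Conclusions and Future Directions

### Summary of findings

Under (N), and for small $\lambda$, the least persistence of a cycle that attracts at rate at least $\lambda$ has the following order.

| Setting | Least persistence |
|---|---|
| $n\ge2$, period at most a fixed $T_0\ge12\pi$ | $\lambda^{(n-1)/2}$ |
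| $n=2$, period at most $T_0$, uniformly in $T_0\ge42$ | $\max\{\lambda^{1/2}/T_0^2,\ \lambda/T_0,\ \lambda^2\}$ |
| $n=2$, unrestricted period | $\lambda^2$ |
| $n\ge3$, unrestricted period | $0$ |

Among these settings, the square root in (1) is a uniform lower bound only for planar cycles of bounded period.

### Scope and limitations

The numerical constants have not been optimized. The table concerns the cycle in phase space, and the guarantees for reconstructed data also depend on the constants in (E). The cycles of Case C come from homoclinic loops, and we make no claim that they lie on Hopf branches.

### Future directions

For $n\ge3$, the joint dependence of $h_n(\lambda,T_0)$ on its two arguments remains undetermined. A first step would be to find the optimal power of $LT$ in Proposition 1. The proof gives three, and the cycles of Case B show that it cannot be less than one.
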